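# Harmless correlation and convergence to Nash equilibrium in repeated games

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which correlated beliefs guarantee that Bayesian learning leads to Nash equilibrium play for all payoffs. The stage game is finite, monitoring is perfect, the discount factor is fixed, and players best respond and learn to predict the play path. A restriction on what players eventually expect after their own deviations guarantees convergence if and only if every belief it permits passes an approachability test. The worst-case failure of convergence is computed exactly, and the theorems of Kalai and Lehrer (1993a) and Kim (2007) follow as special cases. For finite priors over periodic plans and patient players, the test reduces to a combinatorial condition on the support of the prior.

**Keywords** Repeated game, Bayesian learning, correlated beliefs, approachability.

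**JEL Classification** C72, C73, D83

## 1 Introduction

Nash equilibrium requires each player to optimize against a correct forecast of the others' behavior. Bayesian learning offers an account of where such forecasts come from. Kalai and Lehrer (1993a, hereafter KL) show that optimizing players in a repeated game come to play like an approximate Nash equilibrium, provided that the true distribution of play is absolutely continuous with respect to their beliefs.

KL assume that each player regards his opponents' strategies as independent. With three or more players this matters, because a player may fear a coordinated punishment that he never tests. Kim (2007) shows that such a fear can prevent convergence with probability one. He restores convergence by assuming that each player would learn, uniformly over paths, under every strategy he might use. He leaves two questions open: what condition is necessary and sufficient when beliefs may be correlated, and what should be assumed about priors.

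This paper answers the first question. Associate with a belief the set of discounted frequencies of action profiles that the player thinks he can generate. Call the belief *harmless* if independently randomizing opponents can force long-run frequencies toward that set. The definition does not involve payoffs. For finite stage games with perfect monitoring, the results are as follows.

- Suppose that players best respond and learn to predict the play path. If their limiting beliefs about the consequences of their own deviations are harmless, every limit of play is an exact Nash equilibrium play. Conversely, every belief that is not harmless causes failure with probability one in some game with the same actions and discount factor. The largest possible failure is given by an exact formula (Theorem 3).
- For given strategies and beliefs, Kim's assumption can be replaced by a condition that is necessary and sufficient for his conclusion to hold for all payoffs consistent with optimization (Theorem 4).
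- Harmlessness is much weaker than independence. Harmless beliefs have nonempty interior at every discount factor. A countable prior, however correlated, is harmless for patient players if it gives positive probability to each constant plan (Theorem 6). For finite priors over periodic plans, an exact combinatorial criterion is available (Theorem 5). For trigger beliefs, the type used in Kim's example, these results become convergence conditions on the prior (Corollary 2).

The role of independence in turning self-confirming play into Nash play is known from Fudenberg and Levine (1993), Kalai and Lehrer (1993b) and Kamada (2010). Sandroni (1998), Noguchi (2015), Norman (2022) and Kang (2026) extend KL by changing the requirements on prediction or optimization. Fudenberg and He (2026) allow correlated priors in a steady-state matching model, and obtain Nash equilibrium in the limit of patient, long-lived agents. None of these papers, to our knowledge, identifies which correlation can be tolerated at a given discount factor.

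Closest in spirit are Gossner and Hörner (2010), who characterize the monitoring structures that preserve the minmax payoff for every payoff matrix. We ask a similar question about beliefs. The main tool is due to Blackwell (1956); its version for several independent players appears in Collina et al. (2026, Theorem 5.7).

Section 2 gives the model and the earlier theorems. Section 3 contains two examples. Section 4 proves the characterization, and Section 5 applies it to priors.

## 2 The convergence results of Kalai and Lehrer and of Kim

There are $n\ge2$ players with discount factor $\delta\in(0,1)$. Each has a finite action set $S_i$ with at least two elements, and all past actions are observed. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $S,\ S_{-i}$ | Action profiles of all players, and of $i$'s opponents |
| $x_i\in\mathbb R^S$ | Stage payoffs of player $i$ |
| $\overline H$ | Set of finite histories |
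| $h(t)$ | First $t$ periods of the infinite path $h$ |
| $P_i\subset\Delta(S_{-i})$ | Set of product distributions |
| $F_i$ | Set of behavior strategies $\sigma:\overline H\to\Delta(S_i)$ |
| $B_i$ | Set of beliefs $\beta:\overline H\to\Delta(S_{-i})$; $\beta(k)$ is the *forecast* at $k$ |
| $\sigma_k,\ \beta_k$ | Continuations after $k\in\overline H$ |
| $m(\sigma,\beta)$ | Induced distribution of paths |
| $\rho(\sigma,\beta)\in\Delta(S)$ | Discounted frequencies, $\rho(s)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\Pr(s^t=s)$ |
| $R(\beta)$ | The set $\{\rho(\sigma,\beta):\sigma\in F_i\}$ |

A belief is *independent* if all its forecasts lie in $P_i$. Such beliefs are identified with elements of $F_{-i}=\prod_{j\ne i}F_j$. A belief is *open-loop* if its forecasts do not depend on $i$'s own past actions. A prior on $F_{-i}$ induces a belief by Bayes' rule, with the uniform forecast at histories that it rules out. The prior has a *grain of truth* if it gives positive probability to the opponents' actual strategies.

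We call $m(f)$ the *play* of the profile $f$. We write $h\in\operatorname{supp}m$ if every $h(t)$ has positive probability. Total variation distance is denoted by $\|\cdot\|$.

Strategies and beliefs carry the topology of pointwise convergence. These spaces are compact and metrizable, and $\rho$ is continuous. Hence $R(\beta)$ is compact, and it is convex by Kuhn's theorem. Player $i$'s payoff is $u_i=x_i\cdot\rho$. For $x\in\mathbb R^S$, put

$$V(\beta,x)=\max_{z\in R(\beta)}x\cdot z,\qquad \phi_x(q)=\max_{a\in S_i}x(a,q),\qquad \underline v_i(x)=\min_{p\in P_i}\phi_x(p).$$

Suppose that $i$ replies myopically to each forecast of $\beta$. Let $Q$ be his forecast for an independently drawn period, equal to $t$ with probability $(1-\delta)\delta^{t-1}$. Then

$$V(\beta,x)\ge E\phi_x(Q),\quad\text{with equality if $\beta$ is open-loop.}\tag{1}$$

In particular, $V(\beta,x)\ge\underline v_i(x)$ whenever $\beta$ is independent.

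Let $f$ be the actual strategy profile and $b=(b_1,\dots,b_n)$ the players' beliefs. The two earlier results can be stated as follows.

**THEOREM 1.** (Kalai and Lehrer, 1993a) *Suppose that, for each $i$, $b_i$ is independent, $f_i$ is a best response to $b_i$, and $m(f)\ll m(f_i,b_i)$. Then, for almost every $h$, every $\epsilon>0$ and all large $t$, $m(f_{h(t)})$ is within total variation distance $\epsilon$ of the play of an $\epsilon$-Nash equilibrium.*

**THEOREM 2.** (Kim, 2007) *Suppose that each $f_i$ is a best response to $b_i$. Suppose also that, for every $i$ and $\sigma\in F_i$, we have $\operatorname{supp}m(\sigma,f_{-i})\subset\operatorname{supp}m(\sigma,b_i)$ and*

$$\sup_{h\in\operatorname{supp}m(\sigma,f_{-i})}\big\|m(\sigma_{h(t)},f_{-i,h(t)})-m(\sigma_{h(t)},b_{i,h(t)})\big\|\to0.\tag{K}$$

*Then, for every $h\in\operatorname{supp}m(f)$, all limit points of $f_{h(t)}$ are Nash equilibria.*

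## 3 Failure and success of convergence: Two examples

Both examples use the design of Kim's. Players 1 and 2 choose between $L$ and $R$, and they have constant payoffs and correct beliefs. Player 3 chooses among $L_3$, $R_3$ and $A$. He knows that the others play $(L,L)$ as long as he has played only $A$. After his first other action, his continuation belief is $\beta$.

**Example 1.** Player 3's payoffs from $L_3$ and $R_3$ are

$$L_3:\ \begin{pmatrix}-2&1\\1&0\end{pmatrix},\qquad R_3:\ \begin{pmatrix}0&1\\1&-2\end{pmatrix},$$

where player 1 chooses the row and player 2 the column. Action $A$ always pays $c$ less than $R_3$, with $0<c<\delta(1-\delta)$. Every product distribution satisfies $p_{LR}+p_{RL}\ge2\sqrt{p_{LL}p_{RR}}$, so his minmax payoff is $0$.

Under $\beta$, the opponents play $(L,L)$ or $(R,R)$ with equal probability for one period, and $(L,L)$ thereafter. Either plan may be the true one. Leaving $A$ is then worth at most $-\delta(1-\delta)<-c$. Player 3 therefore plays $A$ forever and earns less than his minmax payoff. Thus a single correlated coin toss can prevent convergence at any discount factor.

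**Example 2.** Now let player 3's payoffs be arbitrary. After he leaves $A$, the opponents actually follow $g$, which is independent uniform play. His belief $\beta$ gives probability $1/2$ to $g$ and $1/2$ to the following scheme. Play is uniform in the first period. In each later period player 1's action is a new fair coin toss. Player 2 matches it if player 1 chose $L$ in the previous period, and takes the opposite action otherwise.

Under either hypothesis, the unconditional distribution of each period's profile is uniform. Constant actions therefore give $V(\beta,x)\ge V(g,x)$ for every $x$. So if playing $A$ forever is optimal against the belief, it is also optimal against the truth, and the actual profile is a Nash equilibrium. Yet the belief is not independent, and (K) fails on the path $(L,L,A)^\infty$.

Brief correlation can thus be harmful while everlasting correlation is not. What matters is the set of outcomes that the player thinks he can achieve.

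## 4 A convergence result and its converse

Let $\bar z_T\in\Delta(S)$ be the empirical distribution of the first $T$ action profiles, and let $D=\Delta(S)-\Delta(S)$.

**DEFINITION 1.** *A nonempty closed convex set $C\subset\mathbb R^S$ is approachable against $i$ if there is $g\in F_{-i}$ such that $E\operatorname{dist}(\bar z_T,C)\to0$ under $m(\sigma,g)$ for every $\sigma\in F_i$. A belief $\beta\in B_i$ is harmless if $R(\beta)$ is approachable against $i$. Its deficiency $d(\beta)$ is the least $\epsilon\ge0$ for which $R(\beta)+\epsilon D$ is approachable against $i$.*

The next lemma is Blackwell's criterion. We include his argument because we also need it for unbounded sets.

**LEMMA 1.** *$C$ is approachable against $i$ if and only if $\underline v_i(x)\le\sup_{z\in C}x\cdot z$ for all $x$. Consequently,*

$$d(\beta)=\max_{x\in[0,1]^S}\big[\underline v_i(x)-V(\beta,x)\big].\tag{2}$$

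PROOF: Against any $g\in F_{-i}$, myopic replies give $E[x\cdot\bar z_T]\ge\underline v_i(x)$. This proves necessity.

For sufficiency, let $c_T$ be the Euclidean projection of $\bar z_T$ on $C$, and put $\xi_T=\bar z_T-c_T$. Then $\sup_{z\in C}\xi_T\cdot z=\xi_T\cdot c_T$. In period $T+1$ let the opponents play a product distribution attaining $\underline v_i(\xi_T)$. If $e$ is the unit vector of the realized profile, then $\xi_T\cdot(e-c_T)$ has nonpositive conditional expectation. In the Euclidean norm,

$$(T+1)|\xi_{T+1}|\le|T\xi_T+e-c_T|,$$

and $|e-c_T|$ is bounded. Squaring and taking expectations shows that $T^2E|\xi_T|^2$ grows at most linearly. Hence $E|\xi_T|\to0$.

The support function of $R(\beta)+\epsilon D$ is $V(\beta,x)+\epsilon(\max x-\min x)$. The difference $\underline v_i(x)-V(\beta,x)$ is positively homogeneous and is unchanged by adding a constant to $x$. This gives (2). ∎

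A finite history is *on the path* of a profile $f$ if it has positive probability under $m(f)$. An *exit* of $i$ from $f$ is a history $(k,s)$ such that $k$ is on the path, $f_i(k)(s_i)=0$ and $f_{-i}(k)(s_{-i})>0$.

Under $m(\sigma,f_{-i})$, the first history off the path, if there is one, is almost surely an exit of $i$. Let $\tau\in\{1,2,\dots,\infty\}$ be its length, and define

$$y_i(\sigma)(s)=(1-\delta)E\sum_{t=1}^{\tau}\delta^{t-1}\mathbf 1\{s^t=s\},\qquad w_i(\sigma)=E\delta^\tau\le\delta.$$

The following is the usual minmax description of Nash plays.

**LEMMA 2.** *$m(f)$ is the play of an $\epsilon$-Nash equilibrium if and only if*

$$x_i\cdot y_i(\sigma)+w_i(\sigma)\underline v_i(x_i)\le u_i(f)+\epsilon\quad\text{for all $i$ and $\sigma\in F_i$.}$$

PROOF: Any profile with the same play agrees with $f$ on the path. Against such a profile, $i$ obtains at least the left side by following $\sigma$ until an exit and replying myopically afterwards. Conversely, let the players follow $f$ on the path and minmax $i$ forever after an exit of $i$. Then $\sigma$ earns at most the left side. ∎

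Our learning assumption concerns only one path, the strategies actually used, and finite horizons.

**Assumption 1.** *The path $h$ belongs to $\operatorname{supp}m(f)$ and to every $\operatorname{supp}m(f_i,b_i)$. For every $i$ and $k\in\overline H$,*

$$m(f_{h(t)})(k)-m(f_{i,h(t)},b_{i,h(t)})(k)\to0.$$

If $m(f)\ll m(f_i,b_i)$, the two conditional distributions of future play merge in total variation almost surely (Blackwell and Dubins, 1962). So absolute continuity, and in particular a grain of truth, gives Assumption 1 for almost every $h$.

Let $(\bar f,\bar b)$ be a limit point of $(f_{h(t)},b_{h(t)})$. By compactness, every limit point of $f_{h(t)}$ occurs in such a pair. If $k$ is an exit of $i$ from $\bar f$, we call $\bar b_{i,k}$ a *residual belief* of $i$.

**DEFINITION 2.** *Play converges to Nash equilibrium along $h$ if, for every limit point $\bar f$ of $f_{h(t)}$, $m(\bar f)$ is the play of a Nash equilibrium.*

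This implies the conclusion of Theorem 1 along $h$. To see this, take a subsequence converging to $\bar f$. Use an equilibrium with play $m(\bar f)$ for the first $T$ periods, and $f_{h(t)}$ afterwards. For large fixed $T$ this profile is an $\epsilon$-Nash equilibrium, and the distance of its play from $m(f_{h(t)})$ tends to zero along the subsequence.

**THEOREM 3.** *Fix the action sets and $\delta$. In (i) and (ii), suppose that each $f_i$ is a best response to $b_i$, that Assumption 1 holds, and that $(\bar f,\bar b)$ is a limit point along $h$.*

*(i) If $R(\bar f_{-i,k})\subset R(\bar b_{i,k})$ for every $i$ and every exit $k$ of $i$ from $\bar f$, then $\bar f$ is a Nash equilibrium.*

*(ii) If payoffs lie in $[0,1]$ and $d(\bar b_{i,k})\le\epsilon$ for every such $i$ and $k$, where $\epsilon\ge0$, then $m(\bar f)$ is the play of a $\delta\epsilon$-Nash equilibrium.*

*(iii) Let $\beta_j\in B_j$ be given for each $j$, with $d(\beta_i)>0$ for some $i$. There are payoffs in $[0,1]$, beliefs $b$ and best responses $f$, with $m(f_j,b_j)=m(f)$ for all $j$, such that:*

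- *along every $h\in\operatorname{supp}m(f)$, $f_{h(t)}=f$ for all $t$, and every residual belief of each $j$ is $\beta_j$;*
- *$m(f)$ is not the play of an $\epsilon$-Nash equilibrium for any $\epsilon<\delta d(\beta_i)$.*

PROOF: Since $h(t)$ has positive subjective probability, $f_{i,h(t)}$ is a best response to $b_{i,h(t)}$. By continuity, $\bar f_i$ is a best response to $\bar b_i$. Assumption 1 gives $m(\bar f_i,\bar b_i)=m(\bar f)$, so $\bar b_i$ and $\bar f_{-i}$ agree on the path of $\bar f$. Under any $\sigma\in F_i$, play up to and including the exit therefore has the same law against both.

Player $i$ could follow $\sigma$ until an exit and then best respond to his continuation belief. Define $\tau$, $y_i$ and $w_i$ relative to $\bar f$, and let $k$ be the random exit. Then

$$u_i(\bar f)\ge x_i\cdot y_i(\sigma)+E\big[\delta^\tau V(\bar b_{i,k},x_i)\big],\tag{3}$$

where the integrand is zero if $\tau=\infty$.

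(i) The inclusion gives $V(\bar b_{i,k},x_i)\ge V(\bar f_{-i,k},x_i)$. So the right side of (3) is at least $u_i(\sigma,\bar f_{-i})$.

(ii) By (2), the right side of (3) is at least $x_i\cdot y_i(\sigma)+w_i(\sigma)\underline v_i(x_i)-\delta\epsilon$. Apply Lemma 2.

(iii) Give $i$ a payoff vector $x$ attaining the maximum in (2) for $\beta_i$, and give the others constant payoffs. Write $V=V(\beta_i,x)$ and $\underline v=\underline v_i(x)$, so that $\underline v-V=d(\beta_i)$. Let $p^*\in P_i$ attain $\underline v$, and let $a$ be a best reply to $p^*$. Define on $P_i$

$$\Psi(p)=x(a,p)-(1-\delta)\phi_x(p)-\delta V.$$

Then $\Psi(p^*)=\delta(\underline v-V)>0$. Let $s\in S_{-i}$ minimize $x(a,\cdot)$. Always playing $a$ shows that $V\ge x(a,s)$, so

$$\Psi(s)\le\delta\big(x(a,s)-V\big)\le0.$$

Since $P_i$ is connected, some $p\in P_i$ satisfies

$$x(a,p)=(1-\delta)\phi_x(p)+\delta V.\tag{4}$$

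As $V<\underline v\le\phi_x(p)$, equation (4) shows that $a$ is not a best reply to $p$.

Let $f$ prescribe $(a,p)$ as long as all past profiles lie in the support of $(a,p)$. After the first profile outside it, let $f$ continue with an arbitrary fixed strategy profile $g$. Let each $b_j$ forecast correctly until that moment and then continue as $\beta_j$. Then $m(f_j,b_j)=m(f)$, and $(f_k,b_k)=(f,b)$ at every history $k$ on the path. Hence the residual beliefs are as stated.

By (4), leaving $a$ is subjectively worth at most $x(a,p)$, so $f_i$ is a best response. The other players are indifferent.

Finally, apply Lemma 2 to a strategy that starts with a best reply to $p$. It exits at once, and so it requires

$$\epsilon\ge(1-\delta)\phi_x(p)+\delta\underline v-x(a,p)=\delta d(\beta_i).\qquad∎$$

Parts (ii) and (iii) show that the worst-case failure is exactly $\delta$ times the deficiency. Since payoffs can be rescaled, they also give the characterization.

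**COROLLARY 1.** *Fix the action sets, $\delta$, and nonempty sets $\mathcal B_i\subset B_i$. The following are equivalent.*

*(a) For all payoffs, play converges to Nash equilibrium whenever players best respond, Assumption 1 holds, and each $i$'s residual beliefs lie in $\mathcal B_i$.*

*(b) Every member of every $\mathcal B_i$ is harmless.*

A small grain of truth does not prevent the failure in (iii). Mix each $\beta_j$, as a prior, with weight $\kappa$ on $g_{-j}$. By (2), this lowers the deficiency by at most $\kappa$. The construction then yields priors that give probability at least $\kappa$ to the actual strategies.

Both earlier theorems are special cases of Theorem 3. Limits of independent beliefs are independent, and hence harmless by (1) and (2). Part (ii) therefore gives Theorem 1.

For Theorem 2, Kim's hypotheses with $\sigma=f_i$ give Assumption 1. Applied to the strategy that always mixes uniformly, (K) shows that $\bar b_i$ and $\bar f_{-i}$ agree at every history that $i$ can reach against $\bar f_{-i}$. So the inclusions in (i) hold with equality. In Example 2 the inclusions hold although (K) fails.

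Corollary 1 concerns restrictions on beliefs alone. If the condition may also refer to the strategies, duality gives an exact answer for each individual process, with no learning assumption. Fix $(f,b)$, and call payoffs *consistent* if each $f_i$ is a best response to $b_i$. Let $K_i$ be the closed convex cone generated by $R(b_i)-\rho(f_i,b_i)$. It records the changes in frequencies that $i$ believes feasible and declines.

**THEOREM 4.** *Fix $\delta$, $f$, $b$ and a path $h$.*

*(i) All limit points of $f_{h(t)}$ are Nash equilibria for all consistent payoffs if and only if $R(\bar f_{-i})\subset\rho(\bar f)+K_i$ for every limit point $\bar f$ and every $i$.*

*(ii) Play converges to Nash equilibrium along $h$ for all consistent payoffs if and only if, for every limit point $\bar f$, every $i$ and every $\sigma\in F_i$, the set*

$$C=\{z\in\mathbb R^S:\ y_i(\sigma)+w_i(\sigma)z\in\rho(\bar f)+K_i\}$$

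*is nonempty and approachable against $i$. Here $y_i$ and $w_i$ are defined relative to $\bar f$.*

PROOF: Payoffs are consistent exactly when each $x_i$ lies in the polar cone $K_i^\circ$. By the bipolar theorem, $z\in K_i$ if and only if $x\cdot z\le0$ for all $x\in K_i^\circ$. Applying this to $z=\rho(\sigma,\bar f_{-i})-\rho(\bar f)$ proves (i).

For (ii), write $y=y_i(\sigma)$, $w=w_i(\sigma)$ and $\rho=\rho(\bar f)$. By Lemma 2, convergence for all consistent payoffs means that, for every $\bar f$, $i$ and $\sigma$,

$$w\,\underline v_i(x)\le x\cdot(\rho-y)\quad\text{for all }x\in K_i^\circ.\tag{5}$$

If $w=0$, then (5) says that $y-\rho\in K_i$. The set $C$ is $\mathbb R^S$ when this holds and is empty otherwise. If $w>0$, the support function of $C$ equals $x\cdot(\rho-y)/w$ on $K_i^\circ$ and $+\infty$ elsewhere. Then (5) is the criterion of Lemma 1. ∎

## 5 Conditions on the prior belief

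Fix a player $i$, and write $P=P_i$, $N=n-1$ and $M=|S_{-i}|$. By Lemma 1, $\beta$ is harmless exactly when $V(\beta,x)\ge\underline v_i(x)$ for all $x$. We first show that KL's independence is what results from demanding harmlessness at all histories and all discount factors.

**PROPOSITION 1.** *A belief with constant forecast $q$ is harmless if and only if $q\in P$. A belief is independent if and only if all its continuations are harmless at every $\delta$.*

PROOF: Independent beliefs are harmless by (1). Suppose that $q\notin P$. Then some opponent's action is not independent of the remaining opponents' actions. So we can split his actions into two classes, and their profiles into two classes, in such a way that the four cell probabilities satisfy $q_{11}q_{22}>q_{12}q_{21}$.

Choose $c>q_{12}$ and $c'>q_{21}$ with $cc'=q_{11}q_{22}$. Give two actions $a=1,2$ the payoffs

$$x(a,r)=\frac{r_{12}}{c}+\frac{r_{21}}{c'}-\frac{2r_{aa}}{q_{aa}},\qquad r\in\Delta(S_{-i}),$$

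and let any other actions duplicate these. Then $\phi_x(q)<0$. For $p\in P$ we have $p_{12}p_{21}=p_{11}p_{22}$, so

$$\frac{p_{12}}c+\frac{p_{21}}{c'}\ge2\sqrt{\frac{p_{11}p_{22}}{q_{11}q_{22}}}\ge2\min_a\frac{p_{aa}}{q_{aa}}.$$

Thus $\underline v_i(x)\ge0$, which proves the first claim. The second follows because $V(\beta_k,x)\to\phi_x(\beta(k))$ as $\delta\to0$. ∎

At a given discount factor, much more is allowed. A *plan* is a sequence in $S_{-i}^\infty$, regarded as a strategy profile that ignores past play. For a prior with finite support on plans, let $W\subset S_{-i}$ be the set of profiles occurring in those plans. The *span* of a set of profiles is the smallest product set containing it. Consider the following condition.

**(S)** *At every history not ruled out by the prior, any set of at most $|S_i|$ profiles in the support of the forecast has its span inside $W$.*

This condition depends only on the support of the prior.

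**THEOREM 5.** *Let $\beta$ be induced by a prior $\pi$ with finite support on plans.*

*(i) If (S) fails, then $\beta$ is not harmless at any $\delta$.*

*(ii) If (S) holds and every element of $W$ occurs infinitely often in some plan in the support, then $\beta$ is harmless for all $\delta$ close to one.*

*In particular, if the plans are periodic, (S) is necessary and sufficient for harmlessness at all $\delta$ close to one.*

PROOF: (i) Choose profiles $(s^a)_{a\in S_i}$, not necessarily distinct, in the support of one forecast, and a profile $s'\notin W$ in their span. For $\epsilon>0$ put

$$x(a,s)=\epsilon-\mathbf 1\{s=s^a\}+\epsilon^{1-N}\mathbf 1\{s=s'\}.$$

Let $p\in P$ and $\lambda=\min_ap(s^a)$. Each coordinate of $s'$ is a coordinate of some $s^a$, so $p(s')\ge\lambda^N$. Hence

$$\phi_x(p)\ge\epsilon-\lambda+\epsilon^{1-N}\lambda^N\ge0,$$

as one sees by treating $\lambda\le\epsilon$ and $\lambda>\epsilon$ separately. On the other hand $Q(s')=0$ almost surely, so (1) gives

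$$V(\beta,x)=\epsilon-E\min_aQ(s^a).$$

The expectation is positive and does not depend on $\epsilon$. For small $\epsilon$ we obtain $V(\beta,x)<0\le\underline v_i(x)$.

(ii) Fix $x$, normalized so that $\underline v_i(x)=0$. Let $G=\max_{s\in W}\phi_x(s)\ge0$, attained at $s^*$.

Take the forecast $q$ at any history not ruled out by $\pi$. For each $a$, let $s^a$ minimize $x(a,\cdot)$ on the support of $q$. The span of these profiles lies in $W$ by (S), and the uniform distribution on it belongs to $P$. So for some $a$ the sum of $x(a,\cdot)$ over the span is nonnegative. Every term of this sum is at most $G$, and therefore

$$\phi_x(q)\ge x(a,s^a)\ge-MG.$$

Choose $T$ so that distinct plans in the support differ within $T$ periods. All later forecasts are point masses, at which $\phi_x\ge0$. Let $\theta$ be a plan in the support in which $s^*$ occurs infinitely often. Then (1) gives

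$$V(\beta,x)\ge(1-\delta)G\Big[\pi(\theta)\sum_{t>T:\ \theta^t=s^*}\delta^{t-1}-MT\Big].$$

The bracket is positive for $\delta$ close to one. Since $s^*$ takes finitely many values, the threshold can be chosen independently of $x$. ∎

Example 1 violates (S). To treat infinite priors and opponents who randomize or react, we need an estimate that is uniform over payoffs. It says that a positive weight on nearly certain forecasts of every profile compensates for a small amount of correlation.

**LEMMA 3.** *For each $\eta\in(0,1]$ there is $\epsilon>0$, depending only on $\eta$, $M$ and $N$, with the following property. Let $Q$ be a random element of $\Delta(S_{-i})$ with $E\min_{p\in P}\|Q-p\|\le\epsilon$. Suppose that for each $s\in S_{-i}$ there is an event $A_s$ with $\Pr(A_s)\ge\eta$ and $E[Q(s)\mid A_s]\ge1-\epsilon$. Then $E\phi(Q)\ge\min_P\phi$ for every continuous convex $\phi$.*

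PROOF: Define $\kappa$, $\zeta$, $\gamma$ and $\epsilon$ by

$$\kappa=(1-\zeta)^N=\frac1{1+\eta/2},\qquad \zeta\in(0,1),\qquad\gamma=\frac{\zeta^N}{2M},\qquad\epsilon=\frac{\eta\gamma}{4M}.$$

Normalize $\min_P\phi=0$. Put $Q_s=E[Q\mid A_s]$ and $G=\max_s\phi(Q_s)$.

Every distribution $r$ with all coordinates at least $\epsilon$ lies in the convex hull of the $Q_s$. Otherwise some $\xi$ satisfies $\xi\cdot r>\xi\cdot Q_s$ for all $s$, and we may normalize $\min\xi=0$ and $\max\xi=1$. But then $\xi\cdot r\le1-\epsilon\le\xi\cdot Q_s$ for any $s$ with $\xi(s)=1$. Consequently $\phi(r)\le G$ for every such $r$. The uniform distribution $p^u$ is such an $r$ and lies in $P$, so $G\ge0$.

For any $q$, write $p^u=\frac1{2M}q+(1-\frac1{2M})r$. Each coordinate of $r$ is at least $1/(2M)\ge\epsilon$. Convexity and $\phi(p^u)\ge0$ give

$$\phi(q)\ge-2MG.\tag{6}$$

Now suppose that $\|q-p^0\|\le\gamma$ for some $p^0\in P$. Let $p\in P$ have marginals $(1-\zeta)p^0_j+\zeta p^u_j$. Then $p\ge\kappa p^0+\zeta^Np^u$, so each coordinate of $p-\kappa q$ is at least $\gamma$. Thus $p=\kappa q+(1-\kappa)r$ with $\phi(r)\le G$. Since $\phi(p)\ge0$,

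$$\phi(q)\ge-(1/\kappa-1)G=-\eta G/2.\tag{7}$$

By Markov's inequality, $Q$ is farther than $\gamma$ from $P$ with probability at most $\eta/(4M)$. Apply Jensen's inequality on an event $A_s$ with $\phi(Q_s)=G$, and apply (6) and (7) on its complement. This yields

$$E\phi(Q)\ge\eta G-\frac{\eta G}2-2MG\cdot\frac{\eta}{4M}=0.\qquad∎$$

**THEOREM 6.** *(i) Let $\beta$ be induced by a prior $\pi$ concentrated on a countable subset of $F_{-i}$. If $\pi$ gives positive probability to each constant plan $(s,s,\dots)$, then $\beta$ is harmless for all $\delta$ close to one.*

*(ii) At every $\delta$, each independent belief is a limit of interior points of the set of harmless beliefs in $B_i$.*

PROOF: In both parts we verify the hypotheses of Lemma 3 for the forecast $Q$ in (1), uniformly over $i$'s strategy.

(i) We use the standard relative entropy bound, as in Gossner (2011). Let $\pi(\theta)>0$. For every $\sigma$ we have $m(\sigma,\beta)\ge\pi(\theta)m(\sigma,\theta)$. By the chain rule, the expected sum under $\theta$ of the one-period relative entropies of $\theta(k)$ with respect to $\beta(k)$ is at most $\log(1/\pi(\theta))$.

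Let $k$ be the history preceding the random period, so that $Q=\beta(k)$. Pinsker's and Jensen's inequalities give

$$E\big[\|Q-\theta(k)\|\ \big|\ \theta\big]\le\min\Big\{1,\sqrt{\tfrac12(1-\delta)\log(1/\pi(\theta))}\Big\}.\tag{8}$$

Since $\theta(k)\in P$, dominated convergence shows that the expected distance from $Q$ to $P$ vanishes as $\delta\to1$, uniformly in $\sigma$. Let $A_s$ be the event that $\theta$ is the constant plan $s$, and put $\eta=\min_s\Pr(A_s)$. By (8), $E[Q(s)\mid A_s]\to1$, again uniformly in $\sigma$. So Lemma 3 applies for all $\delta$ close to one.

(ii) Given an independent belief and an integer $T$, change the forecasts for periods $T+1,\dots,T+M$ so that they run through the $M$ pure profiles, regardless of history. The resulting beliefs $\beta^T$ are independent and converge to the given one as $T\to\infty$.

Take $\eta=(1-\delta)\delta^{T+M-1}$ and the corresponding $\epsilon$ from Lemma 3. Choose $T'\ge T+M$ with $\delta^{T'}\le\epsilon/2$. Consider the beliefs whose forecasts for the first $T'$ periods are all within $\epsilon/2$ of those of $\beta^T$. They form a neighborhood of $\beta^T$. Each satisfies the hypotheses of Lemma 3, with $A_s$ the event that the random period is the one assigned to $s$. ∎

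For $n\ge3$ the independent beliefs are nowhere dense in $B_i$. Part (ii) shows that exact convergence nevertheless tolerates open sets of residual beliefs.

It remains to connect priors with residual beliefs. Call $b_i$ a *$\beta$-trigger belief* if there is a set $\mathcal T\subset\overline H$ such that forecasts lie in $P$ until the history first enters $\mathcal T$, at which point the continuation belief is $\beta$. The set $\mathcal T$ is arbitrary. The beliefs in Section 3 have this form. So does the belief in Kim's example, with its secret digits counted from the date of the deviation.

**COROLLARY 2.** *Fix $\delta$ and an open-loop belief $\beta_i$ for each $i$. The following are equivalent.*

*(a) For all payoffs, all $\beta_i$-trigger beliefs and all best responses, play converges to Nash equilibrium along every path satisfying Assumption 1.*

*(b) Every $\beta_i$ is harmless.*

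PROOF: The construction in Theorem 3(iii) uses trigger beliefs, so (a) implies (b).

Assume (b), and take a subsequence converging to $(\bar f,\bar b)$. Fix $i$. After passing to a further subsequence, we may assume for each $k$ that the history $(h(t),k)$ either has a prefix in $\mathcal T$ for all large $t$, or has none for all large $t$. Here a history counts as its own prefix. Call $k$ *triggered* in the first case. Let $k=(k^-,s)$ be an exit of $i$ from $\bar f$.

Suppose that $k^-$ is not triggered. From $k$ on, the forecasts of $\bar b_i$ lie in $P$ until the first triggered history, where the continuation is $\beta_i$. Myopic replies until then, followed by a best response to $\beta_i$, earn at least $\underline v_i(x)$ for any $x$.

Suppose instead that $k^-$ is triggered. Then $\bar b_{i,k^-}$ is a limit of open-loop beliefs, so it is open-loop. Every history reachable from $k^-$ under this belief has the same opponents' actions as a history reached under $(\bar f_i,\bar b_i)$. The latter is on the path of $\bar f$, where forecasts are correct and hence lie in $P$. So all forecasts reachable from $k$ lie in $P$, and (1) again gives at least $\underline v_i(x)$.

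Every residual belief is therefore harmless, and Corollary 1 applies. ∎

For example, suppose that players hold trigger beliefs with a grain of truth, and that their priors over post-trigger plans satisfy the hypotheses of Theorem 5(ii) or Theorem 6(i). Then there is a threshold for $\delta$, independent of payoffs, above which best responses lead almost surely to exact Nash equilibrium play in the limit.

## 6 Concluding remark

Convergence to Nash equilibrium does not require the correlation in a player's belief to disappear. Once he predicts the play path, it is enough that independent opponents could confine him to the outcomes he expects to have available after a deviation. No weaker restriction on residual beliefs works for all payoffs.

Two limits should be noted. Outside the class of trigger beliefs, applying the test requires finding the residual beliefs, which depend on the path of play. Also, Lemma 2 uses perfect monitoring to identify the deviator, so imperfect monitoring would need a different argument.

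## References

Blackwell, D., 1956. An Analog of the Minimax Theorem for Vector Payoffs. Pacific Journal of Mathematics 6, 1-8.

Blackwell, D. and L. Dubins, 1962. Merging of Opinions with Increasing Information. Annals of Mathematical Statistics 33, 882-86.

Collina, N., E. J. Fullerton, J. Liu and S. M. Weinberg, 2026. Non-manipulability and Approachability Beyond Two-Player Games. arXiv:2611.33562.

Fudenberg, D. and K. He, 2026. Patient Learning in Endogenous Environments. arXiv:2611.37896.

Fudenberg, D. and D. Levine, 1993. Self-Confirming Equilibrium. Econometrica 61, 523-45.

Gossner, O., 2011. Simple Bounds on the Value of a Reputation. Econometrica 79, 1627-41.

Gossner, O. and J. Hörner, 2010. When Is the Lowest Equilibrium Payoff in a Repeated Game Equal to the Minmax Payoff? Journal of Economic Theory 145, 63-84.

Kalai, E. and E. Lehrer, 1993a. Rational Learning Leads to Nash Equilibrium. Econometrica 61, 1019-45.

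Kalai, E. and E. Lehrer, 1993b. Subjective Equilibrium in Repeated Games. Econometrica 61, 1231-40.

Kamada, Y., 2010. Strongly Consistent Self-Confirming Equilibrium. Econometrica 78, 823-32.

Kang, E. H., 2026. Reasonably Reasoning AI Agents Can Avoid Game-Theoretic Failures in Zero-Shot, Provably. arXiv:2603.18563.

Kim, J., 2007. Correlation on Belief and Convergence to Nash Equilibrium in Repeated Games. Journal of Economic Theory and Econometrics 18(4), 52-61.

Noguchi, Y., 2015. Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium. Econometrica 83, 353-73.

Norman, T., 2022. The Possibility of Bayesian Learning in Repeated Games. Games and Economic Behavior 136, 142-52.

Sandroni, A., 1998. Necessary and Sufficient Conditions for Convergence to Nash Equilibrium: The Almost Absolute Continuity Hypothesis. Games and Economic Behavior 22, 121-47.
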